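\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{appxlemma}{Lemma}[section]

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Hc{{\mathcal H}}
\def\Pc{{\mathcal P}}
\def\Fc{{\mathcal F}}
\def\Gc{{\mathcal G}}
\def\Ec{{\mathcal E}}
\def\sbar{{\bar\sigma}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Deformations of Finite Energy and Optimal Stability\\
of Deep Convolutional Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep convolutional representations are stable to small smooth deformations when a
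deformation is measured by the supremum of its Jacobian. Such a guarantee is decided by the
worst point of the image, and it is lost as soon as the image folds or tears. In this paper,
we show that for bounded signals the supremum can be replaced by an integral. The
multilayer kernel representation of Bietti and Mairal moves by at most a constant times
the $H^1$ norm of the displacement field. More precisely, its squared change is bounded by
a Huber energy, quadratic in small Jacobians and linear in large ones, plus a truncated
quadratic cost for translations. The displacement may be any field of bounded variation: it
need not be small, continuous or invertible. The constant depends only on the dimension and
on the relative patch size, and not on depth or bandwidth. We prove that both integrands
are optimal, up to such constants, for every kernel network of this family. We also obtain
bounds with the Jacobian in $L^p$ for all $2\le p\le\infty$, and bounds for large
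deformations generated by flows. The upper bounds extend to convolutional networks with
Lipschitz activations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A common explanation for the success of convolutional networks is that they change little
when their input is slightly deformed. \citet{mallat} made this idea precise for the
scattering transform, and \citet{bm} carried it over to architectures made of patch
extraction, pointwise non-linear maps and pooling. Let $\Phi_n$ be their $n$-layer kernel
representation, and let $L_\tau x(u)=x(u-\tau(u))$. Their main result
\citep[Theorem~7]{bm} states that, for $\tau$ of class $C^1$ with Lipschitz constant
$\Lip(\tau)\le1/2$,
\begin{equation}
\label{eq:bm}
\|\Phi_n(L_\tau x)-\Phi_n(x)\|_2\le
\Big(C_1(1+n)\Lip(\tau)+\frac{C_2}{\sigma_n}\|\tau\|_\infty\Big)\|x\|_2 .
\end{equation}
Here $\sigma_n$ is the last pooling scale, and $C_1$ is of order $\kappa^{d+1}$ for patches
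of relative size $\kappa$ in dimension~$d$.

In applications, deformations are usually measured by integrals. The Dirichlet energy
$\int|\nabla\tau|^2$ is the classical regularizer in optical flow \citep{hs}, and it is the
measure chosen by \citet{petrini} for their experiments on the stability of trained
networks. Motion fields jump at the boundaries of objects, which has led to total variation
and Huber energies \citep{werlberger}. The bound~\eqref{eq:bm} does not see these
quantities. It charges a local deformation as much as a global one with the same slope, and
it does not apply if the slope exceeds $1/2$ at a single point.

In this work, we determine which integral energies control $\Phi_n$. The main difficulty
is to obtain a bound that does not degrade with depth. Each layer commits an error of the
size of the final bound, and the non-linearities between layers prevent a direct use of
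orthogonality between scales.

\subsection{Summary of Main Results}

Let $\sbar=(\sigma_0^2+\dots+\sigma_n^2)^{1/2}\ge\sigma_n$ be the total pooling scale. We
write $\lesssim$ for inequalities up to a factor that depends only on $d$. The constant
$\Lambda$ equals $1+\kappa$ for convex patches, such as boxes, and is a function of
$\kappa$ alone for arbitrary patches.

\paragraph{Stability in Sobolev norms.}
If $\Lip(\tau)\le1/2$ and $1/p+1/q=1/2$, we show in Theorem~\ref{thm:lp} that
\[
\|\Phi_n(L_\tau x)-\Phi_n(x)\|_2\lesssim
\Big(\Lambda^2\|\nabla\tau\|_p+\frac{\|\tau\|_p}{\sbar}\Big)\|x\|_q .
\]
The case $p=\infty$ is~\eqref{eq:bm} without the factor $1+n$. Our subject is the range
$p<\infty$, and above all the endpoint $p=2$, $q=\infty$, which pairs bounded images with
the Dirichlet energy.

\paragraph{Stability without smallness or smoothness.}
For $|x|\le1$ and any $\tau$ of locally bounded variation, our main result
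(Theorem~\ref{thm:main}) is
\[
\|\Phi_n(L_\tau x)-\Phi_n(x)\|_2^2\lesssim
\Lambda^4\Big(\int\min(|\nabla\tau|^2,|\nabla\tau|)+|D^s\tau|(\R^d)\Big)
+\int\min\Big(\frac{|\tau|^2}{\sbar^2},1\Big),
\]
where $D^s\tau$ is the singular part of the derivative, which includes the jumps.

\paragraph{Optimality.}
Neither $\min(t^2,t)$ nor $\min(t^2/\sbar^2,1)$ can be lowered, at any value of $t$, by more
than a factor depending on $d$ and $\kappa$. This holds for each choice of depth, scales,
patches and kernels allowed by \citet{bm}; see Theorem~\ref{thm:lower}. The relation
$1/p+1/q=1/2$ is also necessary.

\subsection{Related Work}

The closest work is that of \citet{bm}. We take from it the model, and the idea, which goes
back to \citet{mallat}, of moving the deformation through the network one layer at a time.
Related bounds were obtained for networks with decomposed filters \citep{qiu}, for neural
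tangent kernels \citep{ntk} and for equivariant kernel networks \citep{chowdhury}. For the
scattering transform, \citet{nt23} lowered the regularity required of $\tau$ to
$C^{1+\alpha}$, and treated Lipschitz fields with a small loss in the bandwidth. These
results use supremum norms of the Jacobian and require it to be small.

A second approach combines the non-expansiveness of the network with a bound on
$\|L_\tau x-x\|_2$ for regular signals \citep{wb,gt}. In this way \citet{nt21} handle
arbitrary bounded fields $\tau$, with a bound that depends on the resolution of the signal.
Our results assume no smoothness of the signal. We are not aware of an earlier bound for
deep representations in terms of an integral energy of the Jacobian.

Several of our tools come from other fields. The commutator between a mollifier and a
Sobolev vector field was estimated by \citet{dl}, and its expression as a covariance is
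familiar from \citet{cet}. Integrals of such commutators over scales have recently been
studied, for linear transport, by \citet{bcdj}. Our weighted dissipation inequality adapts a
standard argument for martingale square functions \citep{garsia,cww}. The maximal bound of
Lemma~\ref{lem:back} uses a forward--backward martingale decomposition in the manner of
\citet{lz}. We pass from Lipschitz to rough fields by Lipschitz truncation \citep{af,afp}.

\subsection{Notation and Basic Mathematical Tools}

Hilbert spaces are real and separable. We write $|\cdot|$ for their norms, for the Frobenius
norm of a Jacobian, and for the Lebesgue measure of a set. The $L^p$ norm is $\|\cdot\|_p$,
and $\|\cdot\|=\|\cdot\|_2$. For a Hilbert-valued map $y$ and a vector field $v$, we set
$|\nabla y|^2=\sum_i|\partial_iy|^2$ and $v\cdot\nabla y=\sum_iv^i\partial_iy$. If $T$ is the
convolution with a probability measure and $f$ is real-valued, we define the functions
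\[
\Var_T(y)=T|y|^2-|Ty|^2,\qquad \Cov_T(f,y)=T(fy)-(Tf)(Ty),
\]
which satisfy $|\Cov_T(f,y)|^2\le\Var_T(f)\Var_T(y)$. Unless stated otherwise,
$p,q\in[2,\infty]$ and $1/p+1/q=1/2$. Appendix~\ref{app:tools} collects the classical facts
that we use.

\subsection{Organization of the Paper}

\begin{itemize}
\item Section~\ref{sec:construction} recalls the representation and attaches a random walk
to it.
\item Section~\ref{sec:stability} contains the stability bounds and their optimality. The
proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.
\item Section~\ref{sec:cnn} applies the bounds to prediction functions, and
Section~\ref{sec:conclusion} lists what remains open.
\end{itemize}

\section{Construction of the Multilayer Representation}
\label{sec:construction}

We follow \citet{bm}, keeping only the properties that we need. The input is a signal $x$ in
$L^2(\R^d,\Hc_0)$, and each layer combines three operators.

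\paragraph{Pooling operator.}
For $0\le k\le n$, $A_k$ is the convolution with the Gaussian distribution
$\mathcal N(0,\sigma_k^2I)$. The scales $\sigma_k>0$ are arbitrary.

\paragraph{Patch extraction operator.}
For $1\le k\le n$, a patch is described by a probability measure $\nu_k$ on $\R^d$. We set
$\Pc_k=L^2(\nu_k,\Hc_{k-1})$ and $P_ky(u)=(c\mapsto y(u+c))\in\Pc_k$, and assume
\begin{equation}
\tag{A1}\label{eq:patch}
|c|\le\kappa\sigma_{k-1}\quad\text{on the support of }\nu_k .
\end{equation}
We call the patches \emph{convex} if each $\nu_k$ is uniform on a convex body or is a point
mass. We set
\[
\Lambda=1+\kappa\ \text{ for convex patches},\qquad
\Lambda=(1+\kappa)^2e^{2\kappa^2}\ \text{ otherwise}.
\]

\paragraph{Non-linear mapping operator.}
We set $M_kz(u)=\varphi_k(z(u))$, where $\varphi_k:\Pc_k\to\Hc_k$ satisfies
\begin{equation}
\tag{A2}\label{eq:nonexp}
\varphi_k(0)=0,\qquad|\varphi_k(z)-\varphi_k(z')|\le|z-z'| .
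\end{equation}
Assumptions~\eqref{eq:patch} and~\eqref{eq:nonexp} are in force throughout. For the lower
bounds only, we also use
\begin{equation}
\tag{A3}\label{eq:kernel}
\langle\varphi_k(z),\varphi_k(z')\rangle\ge\langle z,z'\rangle .
\end{equation}
\citet{bm} take for $\varphi_k$ the feature map of a kernel
$|z||z'|\sum_jb_j(\langle z,z'\rangle/|z||z'|)^j$ with $b_j\ge0$ and
$\sum_jb_j=\sum_jjb_j=1$. By their Lemma~1, all these maps satisfy~\eqref{eq:nonexp}
and~\eqref{eq:kernel}.

\paragraph{Multilayer construction.}
The representation is
\[
\Phi_n(x)=A_nM_nP_nA_{n-1}\cdots M_1P_1A_0x .
\]
It is non-expansive on $L^2$ and commutes with translations. We regard the last pooling as
layer $N=n+1$, with $\nu_N$ the point mass at $0$ and $\varphi_N$ the identity. Thus
\[
y_0=x,\qquad y_k=M_kP_kA_{k-1}y_{k-1}\quad(1\le k\le N),\qquad y_N=\Phi_n(x).
\]
We also need the linear averages $B_kf(u)=\int f(u+c)\,d\nu_k(c)$ and $T_k=B_kA_{k-1}$.

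\subsection{A Random Walk Through the Receptive Field}

Let $c_k\sim\nu_k$ and $Z_k\sim\mathcal N(0,I)$, $1\le k\le N$, be independent. Starting from
an output location $U_N$, we descend to the input by
\[
U_k'=U_k+c_k,\qquad U_{k-1}=U_k'+\sigma_{k-1}Z_k .
\]
The symbol $\E$ denotes expectation over the steps $(c_k,Z_k)$ together with Lebesgue
integration over $U_N$. Norms of functions of the walk refer to this measure. By
translation invariance, any $U_k$ or $U_k'$ can serve as the Lebesgue variable in place of
$U_N$. In particular, $\|f(U_k)\|_p=\|f\|_p$.

Let $\Fc_k$ be the $\sigma$-field generated by $U_N$ and the steps of index $j>k$, and let
$\Fc_k'$ be generated by $\Fc_k$ and $c_k$. Let $\Gc_k$ be generated by $U_0$ and the steps of
index $j\le k$. Conditioning means integrating out the remaining steps; for instance,
$\E[f(U_{k-1})\mid\Fc_k]=T_kf(U_k)$. Doob's inequality holds for both filtrations, as one
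sees by applying it for fixed $U_N$ or $U_0$ and integrating.

The energy that the $k$-th layer loses by pooling, seen from the walk, is
\[
D_k=\Var_{A_{k-1}}(y_{k-1})(U_k').
\]
These losses sum to at most $\|x\|^2$. The next lemma allows weights in this sum.

\begin{lemma}[Weighted dissipation]
\label{lem:diss}
Let $X_k\ge0$ be $\Fc_k'$-measurable for $1\le k\le N$, and let $X^*=\max_kX_k$. Then
\begin{equation}
\label{eq:diss}
\sum_k\E[X_kD_k]\le\E\big[X^*|x(U_0)|^2\big]\le\|X^*\|_{p/2}\,\|x\|_q^2 .
\end{equation}
If each $X_k$ is $\Fc_k$-measurable, $f_0$ is bounded and $f_k=T_kf_{k-1}$, then also
\begin{equation}
\label{eq:disslin}
\sum_k\E\big[X_k\Var_{T_k}(f_{k-1})(U_k)\big]\le\|X^*\|_{q/2}\,\|f_0\|_p^2 .
\end{equation}
\end{lemma}

\section{Stability to Deformations of Finite Energy}
\label{sec:stability}

We first bound the response of $\Phi_n$ to an infinitesimal deformation. We then integrate
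this bound along flows, extend it to rough fields, and show that the result is optimal.

\subsection{Infinitesimal Deformations}

In this subsection, $x\in H^1(\R^d,\Hc_0)$ and $v$ is a bounded Lipschitz vector field. The
quantity of interest is
\[
S(x,v)=\limsup_{h\downarrow0}\frac1h\,\|\Phi_n(x+h\,v\cdot\nabla x)-\Phi_n(x)\| .
\]

\paragraph{General bound.}
The operators $M_k$ commute with every deformation, so we are free to use a different
field at each layer. We choose $v_0=v$ and $v_k=T_kv_{k-1}$, which makes $v_k(U_k)$ a
martingale. The \emph{defect} of layer $k$ is
\[
R_k=P_kA_{k-1}(v_{k-1}\cdot\nabla y_{k-1})-v_k\cdot\nabla(P_kA_{k-1}y_{k-1}).
\]
Adding the norms of the defects would bring in the depth. We test them instead against
signals that travel down the network, as in backpropagation. A \emph{backward sequence}
consists of maps $\psi_k\in L^2(\R^d,\Hc_k)$ and $\xi_k\in L^2(\R^d,\Pc_k)$ such that
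\[
\|\psi_N\|\le1,\qquad|\xi_k(u)|\le|\psi_k(u)|\ \text{a.e.},\qquad
\psi_{k-1}=(P_kA_{k-1})^*\xi_k\qquad(1\le k\le N).
\]

\begin{proposition}[Bound with backward sequences]
\label{prop:general}
With a supremum over all backward sequences,
\[
S(x,v)\le\sup\sum_{k=1}^N\langle\xi_k,R_k\rangle+\|v_N\cdot\nabla y_N\| .
\]
\end{proposition}

\paragraph{Bound on $\sum_k\langle\xi_k,R_k\rangle$.}
We shall apply Lemma~\ref{lem:diss} with two kinds of weights. The first measures the
deformation seen by layer $k$:
\[
W_k=\big(A_{k-1}|\nabla v_{k-1}|^2\big)(U_k')
+\frac{|A_{k-1}v_{k-1}(U_k')-v_k(U_k)|^2}{\sigma_{k-1}^2},
\qquad\bar W_k=\E[W_k\mid\Fc_k].
\]

\begin{lemma}[Maximal bound for the deformation]
\label{lem:W}
We have $\|\max_k(W_k+\bar W_k)\|_{p/2}\lesssim\Lambda^2\|\nabla v\|_p^2$.
\end{lemma}

For $p=2$ this is an $L^1$ bound on a maximal function. It relies on the averaging of $v$
from layer to layer, since the maximal function of $|\nabla v|^2$ itself is not integrable.
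The second kind of weight comes from the backward sequence.

\begin{lemma}[Maximal bound for backward sequences]
\label{lem:back}
For a backward sequence, define $\eta_k\ge0$ by $\eta_k^2=\|\xi_k\|^2-\|\psi_{k-1}\|^2$. Then
\[
\sum_k\eta_k^2\le1,\qquad\sigma_{k-1}\|\nabla\psi_{k-1}\|\le\eta_k,\qquad
\|\xi_k(U_k)(c_k)-\psi_{k-1}(U_k)\|\le2\Lambda\eta_k ,
\]
and $\psi^*=\max_k|\psi_{k-1}(U_k)|$ satisfies $\|\psi^*\|\le9\Lambda$.
\end{lemma}

Thus $\xi_k$ is nearly constant on patches, and only the patch average of $R_k$ matters. By
our choice of $v_k$, this average is a covariance. An integration by parts then gives the
following estimate.

\begin{lemma}[Sum of the defects]
\label{lem:sum}
Every backward sequence satisfies
$\sum_k\langle\xi_k,R_k\rangle\lesssim\Lambda^2\|\nabla v\|_p\|x\|_q$.
\end{lemma}

\paragraph{Bound on $\|v_N\cdot\nabla y_N\|$.}
The remaining term accounts for translations, and every pooling layer helps to reduce it.

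\begin{lemma}[Translation term]
\label{lem:transl}
We have $\|v_N\cdot\nabla y_N\|\le\|v\|_p\|x\|_q/\sbar$.
\end{lemma}

Proposition~\ref{prop:general} and Lemmas~\ref{lem:sum} and~\ref{lem:transl} together give
\begin{equation}
\label{eq:inf}
S(x,v)\lesssim\Big(\Lambda^2\|\nabla v\|_p+\frac{\|v\|_p}{\sbar}\Big)\|x\|_q .
\end{equation}

\subsection{Stability Results}

We begin with deformations generated by a velocity field, as in diffeomorphic image
registration \citep{beg}.

\begin{proposition}[Stability along flows]
\label{prop:flow}
Let $w_t(u)$, $0\le t\le1$, be a bounded continuous velocity field, Lipschitz in $u$
uniformly in $t$, with flow $\phi_t$. For $x\in L^2\cap L^q$, let $x^t=x\circ\phi_t^{-1}$. Then
\[
\|\Phi_n(x^1)-\Phi_n(x)\|\lesssim
\int_0^1\Big(\Lambda^2\|\nabla w_t\|_p+\frac{\|w_t\|_p}{\sbar}\Big)\|x^t\|_q\,dt .
\]
\end{proposition}

Since $\|x^t\|_\infty=\|x\|_\infty$, the representation of a bounded signal moves by at most a
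constant times the $H^1$ length of the path, however large the deformation. The straight
path $\phi_t=\mathrm{id}-t\tau$ gives the following extension of~\eqref{eq:bm}.

\begin{theorem}[Stability in Sobolev norms]
\label{thm:lp}
Let $p,q\in[2,\infty]$ with $1/p+1/q=1/2$. If $\Lip(\tau)\le1/2$ and $x\in L^2\cap L^q$, then
\begin{equation}
\label{eq:lp}
\|\Phi_n(L_\tau x)-\Phi_n(x)\|\le
C_d\Big(\Lambda^2\|\nabla\tau\|_p+\frac{\|\tau\|_p}{\sbar}\Big)\|x\|_q ,
\end{equation}
where $C_d$ depends only on $d$.
\end{theorem}

At the endpoint $p=2$, the assumption on $\Lip(\tau)$ can be dropped. For
$\tau\in BV_{\rm loc}(\R^d,\R^d)$, let $D\tau=\nabla\tau\,du+D^s\tau$ be the decomposition of its
derivative into absolutely continuous and singular parts, and define
\[
\Ec_1(\tau)=\int\min(|\nabla\tau|^2,|\nabla\tau|)\,du+|D^s\tau|(\R^d),\qquad
\Ec_0(\tau)=\int\min\Big(\frac{|\tau|^2}{\sbar^2},1\Big)du .
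\]
The integrand of $\Ec_1$ is within a factor $2$ of the usual Huber function.

\begin{theorem}[Stability bound for finite energy]
\label{thm:main}
Let $x\in L^2(\R^d,\Hc_0)$ be a bounded Borel function, and let
$\tau\in BV_{\rm loc}(\R^d,\R^d)$ have finite energies $\Ec_0(\tau)$ and $\Ec_1(\tau)$. Then
$L_\tau x\in L^2$ and
\begin{equation}
\label{eq:main}
\|\Phi_n(L_\tau x)-\Phi_n(x)\|^2\le
C_d\big(\Lambda^4\Ec_1(\tau)+\Ec_0(\tau)\big)\sup_u|x(u)|^2 ,
\end{equation}
where $C_d$ depends only on $d$. In particular, for every $\tau\in H^1(\R^d,\R^d)$,
\[
\|\Phi_n(L_\tau x)-\Phi_n(x)\|\lesssim
\Big(\Lambda^2\|\nabla\tau\|_2+\frac{\|\tau\|_2}{\sbar}\Big)\sup_u|x(u)| .
\]
\end{theorem}

\subsection{Optimality of the Energy}

The next result is a converse to Theorem~\ref{thm:main}. It holds for each kernel network
separately, so no choice of kernels or of depth admits a smaller energy.

\begin{theorem}[Optimality of the integrands]
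\label{thm:lower}
Fix a network that also satisfies~\eqref{eq:kernel}, with $\Hc_0\ne\{0\}$. Let
$\omega_0,\omega_1:[0,\infty)\to[0,\infty)$ be continuous and vanish at $0$. Suppose that
\begin{equation}
\label{eq:omega}
\|\Phi_n(L_\tau x)-\Phi_n(x)\|^2\le\int\omega_1(|\nabla\tau|)\,du+\int\omega_0(|\tau|)\,du
\end{equation}
for all compactly supported Lipschitz $\tau$ and all Borel $x\in L^2$ with $|x|\le1$. Then,
for all $t>0$,
\[
\omega_1(t)\ge\frac14\min(t^2,t),\qquad
\omega_0(t)\ge\frac{2^{-14}}{1+\kappa^2}\min\Big(\frac{t^2}{\sbar^2},1\Big).
\]
Moreover, if~\eqref{eq:lp} holds for some $p,q\in[1,\infty]$, with one constant for this
network and all its dilates, then $1/p+1/q=1/2$.
\end{theorem}

\subsection{Discussion of the Stability Bound (Theorem~\ref{thm:main})}

In the comparisons below, $|x|\le1$ and we ignore factors that depend on $d$ and $\kappa$.

\paragraph{Local deformations.}
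Let $\tau$ have slope $\epsilon\le1/2$ and be supported in a ball of radius $r\le\sbar$. The
bound~\eqref{eq:bm} gives $n\epsilon\|x\|$, and non-expansiveness gives $r^{d/2}$.
Theorem~\ref{thm:main} gives $\epsilon r^{d/2}$. For deformations with disjoint supports, the
squares of these bounds add up.

\paragraph{Tears and occlusions.}
Let $\tau=a\one_O$, where $a\in\R^d$ and $O$ is a bounded set of finite perimeter. This field
shifts the content of $O$ and leaves the background in place, so it is neither continuous
nor invertible. The squared change of the representation is at most of order
$|a|\operatorname{Per}(O)+|O|\min(|a|^2/\sbar^2,1)$, whatever the texture of the image.

\paragraph{Role of depth and bandwidth.}
The number of layers and the scales enter~\eqref{eq:main} only through $\sbar$. The bound
therefore survives the limit $\sigma_0\to0$, in which layers are added at finer and finer
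scales.

\paragraph{Comparison with bounds in supremum norm.}
One could try to derive an energy bound from~\eqref{eq:bm} by truncating the slope of $\tau$
at a level $\lambda$. Even without the factor $1+n$, this costs
$\lambda\|x\|+\lambda^{-1}\|\nabla\tau\|_2$, whose minimum is of order
$(\|x\|\,\|\nabla\tau\|_2)^{1/2}$. Our bound is linear in $\|\nabla\tau\|_2$ and does not involve
the size of the image.

\section{Link with Kernel Predictors and Generic Convolutional Networks}
\label{sec:cnn}

A function $f$ in the reproducing kernel Hilbert space of
$\langle\Phi_n(x),\Phi_n(x')\rangle$ has the form $f(x)=\langle w,\Phi_n(x)\rangle$ with
$\|w\|=\|f\|$, so it inherits our bounds. The projections used in convolutional kernel networks
preserve~\eqref{eq:nonexp}. In a generic convolutional network, $\varphi_k$ is a linear map
followed by a Lipschitz activation that vanishes at $0$. Such a layer is $\rho_k$-Lipschitz,
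where for rectified linear units $\rho_k$ is the spectral norm of the linear map. The
following statement covers the three cases.

\begin{corollary}[Stability of predictions]
Replace~\eqref{eq:nonexp} by the assumption that $\varphi_k(0)=0$ and $\varphi_k$ is
$\rho_k$-Lipschitz, with $\rho_k>0$. Let $f(x)=\langle w,\Phi_n(x)\rangle$. For $x$ and $\tau$ as
in Theorem~\ref{thm:main},
\[
|f(L_\tau x)-f(x)|\lesssim\|w\|\Big(\prod_{k=1}^n\rho_k\Big)
\big(\Lambda^4\Ec_1(\tau)+\Ec_0(\tau)\big)^{1/2}\sup_u|x(u)| .
\]
\end{corollary}

Indeed, with $\pi_k=\rho_1\cdots\rho_k$ and $\pi_0=1$, the maps
$z\mapsto\varphi_k(\pi_{k-1}z)/\pi_k$ satisfy~\eqref{eq:nonexp} and define the representation
$\Phi_n/\pi_n$. The claim follows from~\eqref{eq:main} and the Cauchy--Schwarz inequality.

\section{Discussion and Concluding Remarks}
\label{sec:conclusion}

Theorems~\ref{thm:main} and~\ref{thm:lower} identify the smallest energy of the
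form~\eqref{eq:omega} that controls a deep kernel representation on bounded signals, up to
factors depending on $d$ and $\kappa$. It is the same at every depth, and its main part is an
energy already used to estimate motion in images.

Some questions remain. We do not show that the dependence on $d$ and $\kappa$ is optimal,
and for non-convex patches our constant grows faster in $\kappa$ than the one
in~\eqref{eq:bm}. Theorem~\ref{thm:lower} concerns the worst case over signals and
deformations, so better bounds may hold for a given $\tau$ or for smooth signals. Finally,
as in~\eqref{eq:bm}, the model is continuous and the pooling is Gaussian. The effect of
subsampling is not covered.

\appendix

\section{Useful Mathematical Tools}
\label{app:tools}

\paragraph{Gaussian pooling and patches.}
We consider one layer and drop its index, writing $A$, $\sigma$, $\nu$, $B$ and $T=BA$. The
symbol $\mathrm E$ denotes expectation over $Z\sim\mathcal N(0,I)$. The next lemma gathers
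standard facts of Gaussian calculus.

\begin{appxlemma}[Gaussian pooling]
\label{lem:gauss}
Let $y\in L^2(\R^d,\Hc)$ and let $v$ be a bounded Lipschitz vector field.
\begin{enumerate}
\item[(a)] $\sigma^2|\nabla Ay|^2\le\Var_A(y)$, and hence
$\sigma^2\|\nabla Ay\|^2\le\|y\|^2-\|Ay\|^2$.
\item[(b)] $\Var_A(v)\le\sigma^2A|\nabla v|^2$.
\item[(c)] If $y\in H^1$, then
$|A(v\cdot\nabla y)-Av\cdot\nabla Ay|^2\le2\,(A|\nabla v|^2)\Var_A(y)$.
\end{enumerate}
\end{appxlemma}

\begin{proof}
Fix $u$, and set $Y(Z)=y(u+\sigma Z)-Ay(u)$ and $V(Z)=v(u+\sigma Z)-Av(u)$. We have
$\sigma\partial_iAy(u)=\mathrm E[Z^iY]$, and the coordinates $Z^i$ are orthonormal. So (a) is
Bessel's inequality. Part (b) is the Gaussian Poincar\'e inequality
$\mathrm E|V|^2\le\mathrm E|\nabla V|^2$. By Gaussian integration by parts, the vector in (c) equals
\[
\sigma^{-1}\mathrm E[V\cdot\nabla Y]=\sigma^{-1}\mathrm E[(Z\cdot V-\dv V)\,Y].
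\]
Two more integrations by parts give
\[
\mathrm E(Z\cdot V-\dv V)^2=\mathrm E|V|^2+\sum_{i,j}\mathrm E[\partial_iV^j\,\partial_jV^i]
\le2\,\mathrm E|\nabla V|^2=2\sigma^2A|\nabla v|^2(u).
\]
These identities hold for smooth maps and extend by mollification. The Cauchy--Schwarz
inequality now gives (c).
\end{proof}

\begin{appxlemma}[Variance over a patch]
\label{lem:patch}
For convex patches, $f\ge0$ and $s\in[0,1]$,
\begin{equation}
\label{eq:segment}
\iint f(sc+(1-s)c')\,d\nu(c)\,d\nu(c')\le2^d\int f\,d\nu .
\end{equation}
For all patches and all $y\in L^2(\R^d,\Hc)$, we have $\Var_T(y)\lesssim\Lambda^2B\Var_A(y)$.
\end{appxlemma}

\begin{proof}
For a point mass, \eqref{eq:segment} is trivial. Otherwise we may assume $s\ge1/2$ by
symmetry. For fixed $c'$, the point $sc+(1-s)c'$ is uniform on a subset of the patch of
relative volume $s^d$, which proves~\eqref{eq:segment}. Next,
\begin{equation}
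\label{eq:totalvar}
\Var_T(y)=B\Var_A(y)+\Var_B(Ay),
\end{equation}
and $\Var_B(Ay)(u)=\frac12\iint|Ay(u+c)-Ay(u+c')|^2\,d\nu(c)\,d\nu(c')$, where
$|c-c'|\le2\kappa\sigma$. For convex patches we integrate $\nabla Ay$ along the segment from
$u+c'$ to $u+c$. By~\eqref{eq:segment} and Lemma~\ref{lem:gauss}(a),
\[
\Var_B(Ay)\le2^{d+1}\kappa^2\sigma^2B|\nabla Ay|^2\le2^{d+1}\kappa^2B\Var_A(y).
\]
For general patches, with $Y$ as above,
$Ay(u+\sigma a)-Ay(u)=\mathrm E[(e^{a\cdot Z-|a|^2/2}-1)Y]$. This vector has squared norm at most
$(e^{|a|^2}-1)\Var_A(y)(u)$. Using this at $u+c$ with $a=(c'-c)/\sigma$ gives
$\Var_T(y)\le e^{4\kappa^2}B\Var_A(y)$.
\end{proof}

In terms of the walk, Lemma~\ref{lem:patch} reads
\begin{equation}
\label{eq:varT}
\Var_{T_k}(y_{k-1})(U_k)\lesssim\Lambda^2\,\E[D_k\mid\Fc_k].
\end{equation}

\paragraph{Sobolev maps.}
A Hilbert-valued $L^2$ map is in $H^1$ if and only if its difference quotients are bounded in
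$L^2$, and they then converge in $L^2$ to its derivatives. By~\eqref{eq:nonexp} and Jensen's
inequality, if $x\in H^1$, then every $y_k$ is in $H^1$ and, almost everywhere,
\begin{equation}
\label{eq:grad}
|\nabla y_k|^2\le B_k|\nabla A_{k-1}y_{k-1}|^2\le T_k|\nabla y_{k-1}|^2 .
\end{equation}
For $y\in H^1$ and a bounded Lipschitz field $v$, we also have
\begin{equation}
\label{eq:taylor}
L_{-hv}\,y=y+h\,v\cdot\nabla y+o(h)\quad\text{in }L^2\text{ as }h\downarrow0 .
\end{equation}
This is clear for smooth $y$ of compact support. It extends by density, because
$\|L_{-hv}y-y\|\le2^{d/2}h\|v\|_\infty\|\nabla y\|$ when $h\Lip(v)\le1/2$.

\paragraph{Functions of bounded variation.}
For a positive measure $\mu$, let $\mu^\star(u)$ be the supremum of $\mu(O)/|O|$ over balls $O$
centered at $u$. The Hardy--Littlewood theorem gives
$|\{\mu^\star>\lambda\}|\lesssim\mu(\R^d)/\lambda$ and $\|(g\,du)^\star\|\lesssim\|g\|$. We use two
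facts about $\tau\in BV_{\rm loc}(\R^d,\R^d)$. First, there is a constant $\gamma_d$ such that,
for $u,u'$ outside a null set,
\begin{equation}
\label{eq:lusin}
|\tau(u)-\tau(u')|\le\gamma_d\,|u-u'|\,\big(|D\tau|^\star(u)+|D\tau|^\star(u')\big);
\end{equation}
see \citet[proof of Theorem~5.34]{afp} or \citet[Lemma~A.3]{cdl}. Second, if $\tau'$ is
Lipschitz, then $\nabla\tau=\nabla\tau'$ almost everywhere on $\{\tau=\tau'\}$
\citep[Proposition~3.73 and Theorem~3.83]{afp}.

\section{Proofs of the Stability Results}
\label{app:upper}

When $k$ is fixed, we write $A,\sigma$ for $A_{k-1},\sigma_{k-1}$, and $P,B,T,\nu$ for
$P_k,B_k,T_k,\nu_k$.

\subsection{Proof of Lemma~\ref{lem:diss}}

\begin{proof}
Let $\tilde X_k=\max_{j\ge k}X_j$ and $\tilde X_{N+1}=0$. Then $\tilde X_k$ is
$\Fc_k'$-measurable and $\tilde X_{k+1}$ is $\Fc_k$-measurable. Let $a_k=|Ay_{k-1}(U_k')|^2$.
Since $|\varphi_k(z)|\le|z|$,
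\[
|y_k(U_k)|^2\le\E[a_k\mid\Fc_k],\qquad\text{while}\qquad
a_k+D_k=\E\big[|y_{k-1}(U_{k-1})|^2\mid\Fc_k'\big].
\]
Using $\tilde X_{k+1}\le\tilde X_k$ and $X_k\le\tilde X_k$, we get
\[
\E\big[\tilde X_{k+1}|y_k(U_k)|^2\big]+\E[X_kD_k]\le\E[\tilde X_k(a_k+D_k)]
=\E\big[\tilde X_k|y_{k-1}(U_{k-1})|^2\big].
\]
Chaining these inequalities and applying H\"older's inequality proves~\eqref{eq:diss}. The
same argument proves~\eqref{eq:disslin}, starting from the identity
$f_k(U_k)^2+\Var_T(f_{k-1})(U_k)=\E[f_{k-1}(U_{k-1})^2\mid\Fc_k]$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}

\begin{proof}
For small $h>0$, let $y_k^h$ be the feature maps of the input $L_{-hv}x$. Define
\[
\delta_k=y_k^h-L_{-hv_k}y_k,\qquad
\zeta_k=PAy_{k-1}^h-L_{-hv_k}PAy_{k-1}.
\]
We have $\delta_0=0$. Since $M_k$ commutes with $L_{-hv_k}$, assumption~\eqref{eq:nonexp}
gives $|\delta_k|\le|\zeta_k|$ pointwise. Applying~\eqref{eq:taylor} to $y_{k-1}$ and to
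$PAy_{k-1}$ yields
\[
\zeta_k=PA\delta_{k-1}+hR_k+o(h)\quad\text{in }L^2 .
\]
Take $\psi_N=\delta_N/\|\delta_N\|$, or $\psi_N=0$ if $\delta_N=0$. For $k=N,\dots,1$, set
\[
\xi_k(u)=\frac{\langle\psi_k(u),\delta_k(u)\rangle}{|\zeta_k(u)|^2}\,\zeta_k(u),\qquad
\psi_{k-1}=(PA)^*\xi_k,
\]
with $\xi_k(u)=0$ where $\zeta_k(u)=0$. This is a backward sequence, so $\|\xi_k\|\le1$ for
every $h$, and
\[
\langle\psi_k,\delta_k\rangle=\langle\xi_k,\zeta_k\rangle
=\langle\psi_{k-1},\delta_{k-1}\rangle+h\langle\xi_k,R_k\rangle+o(h).
\]
Summing over $k$ gives $\|\delta_N\|=h\sum_k\langle\xi_k,R_k\rangle+o(h)$. Finally,
by~\eqref{eq:taylor} and the non-expansiveness of~$\Phi_n$,
\[
\Phi_n(x+h\,v\cdot\nabla x)-\Phi_n(x)=y_N^h-y_N+o(h)
=\delta_N+h\,v_N\cdot\nabla y_N+o(h).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:W}}

\begin{proof}
For a function $f$, write
\[
[f]_k=\int\!\!\int_0^1f\big(U_k+sc_k+(1-s)c\big)\,ds\,d\nu(c).
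\]
Since $v_k=BAv_{k-1}$, integration along segments of length at most $2\kappa\sigma$ gives
\begin{equation}
\label{eq:Wbound}
W_k\le\big(A|\nabla v_{k-1}|^2\big)(U_k')+4\kappa^2\big[|\nabla Av_{k-1}|^2\big]_k .
\end{equation}
This settles the case $p=\infty$.

Let $p<\infty$ and assume $\|\nabla v\|_p<\infty$. Set $g_0=|\nabla v|^{p/2}\in L^2$ and
$g_k=T_kg_{k-1}$. As $p\ge2$, Jensen's inequality gives $|\nabla v_{k-1}|^{p/2}\le g_{k-1}$ and
$|\nabla Av_{k-1}|^{p/2}\le Ag_{k-1}$. Applying it once more in~\eqref{eq:Wbound}, and writing
$m_k=g_k(U_k)$, we obtain
\[
(1+4\kappa^2)^{-p/2}\,W_k^{p/2}\le\big(A(g_{k-1}^2)\big)(U_k')+\big[(Ag_{k-1})^2\big]_k
\le4m_k^2+2r_k,
\]
where
\[
r_k=\big(A((g_{k-1}-m_k)^2)\big)(U_k')+\big[(Ag_{k-1}-m_k)^2\big]_k
\]
and $m_k$ is held fixed inside both averages. By the conditional Jensen inequality,
$\bar W_k$ obeys the same final bound with $\E[r_k\mid\Fc_k]$ in place of $r_k$.

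Let $\Delta_k=\|g_{k-1}\|^2-\|g_k\|^2$. The first term of $r_k$ has integral
$\int\Var_T(g_{k-1})=\Delta_k$. We claim that the second has integral at most $\Gamma\Delta_k$,
where $\Gamma=2^d$ for convex patches and $\Gamma=4\kappa^2$ otherwise. In the convex case,
\eqref{eq:segment} bounds it by $2^d\int\Var_B(Ag_{k-1})\le2^d\Delta_k$. In the general case,
Lemma~\ref{lem:gauss}(a) gives, for every $|a|\le\kappa\sigma$,
\[
\|Ag_{k-1}(\cdot+a)-BAg_{k-1}\|^2\le4\kappa^2\sigma^2\|\nabla Ag_{k-1}\|^2\le4\kappa^2\Delta_k ,
\]
and we average over $a=sc_k+(1-s)c$.

Therefore $\sum_k\E r_k\le(1+\Gamma)\|g_0\|^2$. Since $m_k=\E[g_0(U_0)\mid\Fc_k]$, Doob's
inequality gives $\E\max_km_k^2\le4\|g_0\|^2$. Bounding $\max_kr_k$ by $\sum_kr_k$, we conclude
that
\[
\|\max_kW_k\|_{p/2}\le(1+4\kappa^2)(18+2\Gamma)^{2/p}\|\nabla v\|_p^2
\lesssim\Lambda^2\|\nabla v\|_p^2 ,
\]
and likewise for $\bar W_k$.
\end{proof}

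\subsection{Proof of Lemma~\ref{lem:back}}

\begin{proof}
Since $\eta_k^2\le\|\psi_k\|^2-\|\psi_{k-1}\|^2$, we have $\sum_k\eta_k^2\le1$. Next,
$\psi_{k-1}=AP^*\xi_k$ with $P^*\xi_k(u)=\int\xi_k(u-c)(c)\,d\nu(c)$ and
$\|P^*\xi_k\|\le\|\xi_k\|$. So Lemma~\ref{lem:gauss}(a) gives $\sigma\|\nabla\psi_{k-1}\|\le\eta_k$.

Let $\Xi_k=\xi_k(U_k)(c_k)$, so that $\|\Xi_k\|=\|\xi_k\|$. As $U_k=U_{k-1}-c_k-\sigma Z_k$, the
formula for $\psi_{k-1}$ says that
\begin{equation}
\label{eq:condexp}
\psi_{k-1}(U_{k-1})=\E[\Xi_k\mid\Gc_{k-1}],\qquad\text{and hence}\qquad
\|\Xi_k-\psi_{k-1}(U_{k-1})\|=\eta_k .
\end{equation}
We apply $\|\psi(\cdot+a)-\psi\|\le\|a\cdot\nabla\psi\|$ with $a=c_k+\sigma Z_k$. Since $Z_k$ is
centered with identity covariance,
\begin{equation}
\label{eq:shift}
\|\psi_{k-1}(U_{k-1})-\psi_{k-1}(U_k)\|\le(1+\kappa^2)^{1/2}\sigma\|\nabla\psi_{k-1}\|
\le\Lambda\eta_k .
\end{equation}
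Together, \eqref{eq:condexp} and~\eqref{eq:shift} give
$\|\Xi_k-\psi_{k-1}(U_k)\|\le2\Lambda\eta_k$.

It remains to bound $\psi^*$. Define
\[
\alpha_k=|\Xi_k|-\E\big[|\Xi_k|\mid\Fc_k\big],\qquad
\beta_k=|\Xi_k|-\E\big[|\Xi_k|\mid\Gc_{k-1}\big].
\]
The variable $\Xi_k$ is both $\Fc_{k-1}$-measurable and $\Gc_k$-measurable. Thus
$\alpha_N,\dots,\alpha_1$ are martingale differences for the first filtration, and
$\beta_1,\dots,\beta_N$ for the second. Conditional expectations are orthogonal projections, so
\[
\|\alpha_k\|\le\big\||\Xi_k|-|\psi_{k-1}(U_k)|\big\|\le2\Lambda\eta_k,\qquad
\|\beta_k\|\le\big\||\Xi_k|-|\psi_{k-1}(U_{k-1})|\big\|\le\eta_k .
\]
By Cauchy--Schwarz on the patch, $\E[|\Xi_k|\mid\Fc_k]\le|\xi_k(U_k)|\le|\psi_k(U_k)|$.
By~\eqref{eq:condexp}, $|\psi_{k-1}(U_{k-1})|\le\E[|\Xi_k|\mid\Gc_{k-1}]$. Hence
$|\psi_{k-1}(U_{k-1})|\le|\psi_k(U_k)|+\alpha_k-\beta_k$. Iterating from the top layer,
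\[
\psi^*\le|\psi_N(U_N)|+\max_k\Big|\sum_{j\ge k}\alpha_j\Big|+\max_k\Big|\sum_{j\ge k}\beta_j\Big|
+\Big(\sum_k|\psi_{k-1}(U_{k-1})-\psi_{k-1}(U_k)|^2\Big)^{1/2}.
\]
The first term has norm at most $1$. By Doob's inequality the second has norm at most
$4\Lambda$. Writing $\sum_{j\ge k}\beta_j=\sum_{j\le N}\beta_j-\sum_{j<k}\beta_j$, the third has norm
at most $1+2$. The last has norm at most $\Lambda$ by~\eqref{eq:shift}. The total is at
most $9\Lambda$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sum}}

\begin{proof}
Let $J_k=\dv v_k$, so that $J_k=T_kJ_{k-1}$. We first fix $k$ and write $y,v,J,\psi$ for
$y_{k-1},v_{k-1},J_{k-1},\psi_{k-1}$.

\medskip\noindent\textbf{Decomposition of the defect.}
By definition,
\[
R_k(u)(c)=\big(A(v\cdot\nabla y)-Av\cdot\nabla Ay\big)(u+c)
+\big(Av(u+c)-Tv(u)\big)\cdot\nabla Ay(u+c).
\]
Parts (c) and (a) of Lemma~\ref{lem:gauss} bound the two terms, and give
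\begin{equation}
\label{eq:Rsize}
|R_k(U_k)(c_k)|^2\le3W_kD_k .
\end{equation}
The average of the defect over the patch is
\[
\int R_k(\cdot)(c)\,d\nu(c)=T(v\cdot\nabla y)-Tv\cdot\nabla Ty
=\sum_i\partial_i\Cov_T(v^i,y)-\Cov_T(J,y).
\]
We write $\xi_k(u)(c)=(\xi_k(u)(c)-\psi(u))+\psi(u)$ and integrate by parts, which is
legitimate because $\psi$ and $\Cov_T(v^i,y)$ are in $H^1$. This gives
$\langle\xi_k,R_k\rangle=\mathrm I_k+\mathrm{II}_k+\mathrm{III}_k$, where
\begin{gather*}
\mathrm I_k=\E\big\langle\xi_k(U_k)(c_k)-\psi(U_k),\,R_k(U_k)(c_k)\big\rangle,\\
\mathrm{II}_k=-\sum_i\langle\partial_i\psi,\Cov_T(v^i,y)\rangle,\qquad
\mathrm{III}_k=-\langle\psi,\Cov_T(J,y)\rangle .
\end{gather*}

\noindent\textbf{Bound on the first two terms.}
By Lemma~\ref{lem:back} and~\eqref{eq:Rsize},
$|\mathrm I_k|\lesssim\Lambda\eta_k(\E[W_kD_k])^{1/2}$. By~\eqref{eq:totalvar} applied to $v$ and
Lemma~\ref{lem:gauss}(b), we have $\Var_T(v)(U_k)\le\sigma^2\bar W_k$. Lemma~\ref{lem:back}
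and~\eqref{eq:varT} then give
\[
|\mathrm{II}_k|\le\|\nabla\psi\|\Big(\int\Var_T(v)\Var_T(y)\Big)^{1/2}
\lesssim\Lambda\eta_k\big(\E[\bar W_kD_k]\big)^{1/2}.
\]
We sum over $k$ by Cauchy--Schwarz, using $\sum_k\eta_k^2\le1$. The weights $W_k+\bar W_k$ are
$\Fc_k'$-measurable, so~\eqref{eq:diss} and Lemma~\ref{lem:W} yield
\[
\sum_k\big(|\mathrm I_k|+|\mathrm{II}_k|\big)
\lesssim\Lambda\Big(\sum_k\E[(W_k+\bar W_k)D_k]\Big)^{1/2}
\lesssim\Lambda^2\|\nabla v_0\|_p\|x\|_q .
\]

\noindent\textbf{Bound on the divergence term.}
Let $X_k=|\psi_{k-1}(U_k)|$, which is $\Fc_k$-measurable. We split it as
$X_k=X_k^{2/q}X_k^{2/p}$, with the convention $X_k^0=1$. By Cauchy--Schwarz
and~\eqref{eq:varT},
\[
\sum_k|\mathrm{III}_k|\lesssim\Lambda
\Big(\sum_k\E\big[X_k^{4/q}\Var_{T_k}(J_{k-1})(U_k)\big]\Big)^{1/2}
\Big(\sum_k\E\big[X_k^{4/p}D_k\big]\Big)^{1/2}.
\]
By~\eqref{eq:disslin}, the first sum is at most $\|\psi^*\|^{4/q}\|J_0\|_p^2$.
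By~\eqref{eq:diss}, the second is at most $\|\psi^*\|^{4/p}\|x\|_q^2$. Since
$|J_0|\le\sqrt d\,|\nabla v_0|$, Lemma~\ref{lem:back} gives
\[
\sum_k|\mathrm{III}_k|\lesssim\Lambda\|\psi^*\|\,\|J_0\|_p\|x\|_q
\lesssim\Lambda^2\|\nabla v_0\|_p\|x\|_q .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transl}}

\begin{proof}
Iterating~\eqref{eq:grad} down to layer $k$ and then using Lemma~\ref{lem:gauss}(a), we get
\[
\sigma_{k-1}^2|\nabla y_N(U_N)|^2
\le\sigma_{k-1}^2\,\E\big[|\nabla A_{k-1}y_{k-1}(U_k')|^2\mid\Fc_N\big]\le\E[D_k\mid\Fc_N].
\]
We multiply by $|v_N(U_N)|^2$, sum over $k$, and apply~\eqref{eq:diss} with
$X_k=|v_N(U_N)|^2$. This gives
$\sbar^2\|v_N\cdot\nabla y_N\|^2\le\|v_N\|_p^2\|x\|_q^2\le\|v\|_p^2\|x\|_q^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:flow}}

\begin{proof}
Suppose first that $x$ is smooth with compact support. Then $x^t(u)$ is Lipschitz in $(t,u)$
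with compact support. So $t\mapsto x^t$ is a Lipschitz curve in $L^2$, with derivative
$-w_t\cdot\nabla x^t$ for almost every $t$. The function
$t\mapsto\|\Phi_n(x^t)-\Phi_n(x)\|$ is therefore Lipschitz, and its derivative is at most
$S(x^t,-w_t)$ almost everywhere. Integrating~\eqref{eq:inf} gives the claim.

For general $x\ne0$, note that composition with $\phi_t^{\pm1}$ is bounded on $L^2$ and on
$L^q$, uniformly in $t$. We may thus assume that $\|w_t\|_p+\|\nabla w_t\|_p$ is integrable in
$t$. By truncation and mollification, there are smooth $x_j$ of compact support that converge
to $x$ in $L^2$. They can be chosen to converge also in $L^q$ if $q<\infty$, and to satisfy
$\|x_j\|_\infty\le\|x\|_\infty$ if $q=\infty$. The inequality passes to the limit because $\Phi_n$
is non-expansive.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lp}}

\begin{proof}
We may assume $\tau\in L^p$, in which case $\tau$ is bounded because it is Lipschitz. The maps
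$\phi_t=\mathrm{id}-t\tau$ are bijections of $\R^d$, with $\Lip(\phi_t^{-1})\le2$ and
$2^{-d}\le\det\nabla\phi_t\le(3/2)^d$. They form the flow of $w_t=-\tau\circ\phi_t^{-1}$, which
is bounded, continuous and $1$-Lipschitz in $u$. We apply Proposition~\ref{prop:flow} to the
signal $L_\tau x=x\circ\phi_1$. At time $t$ it has become $x\circ\phi_1\circ\phi_t^{-1}$, which
equals $x$ for $t=1$. A change of variables gives
\[
\|w_t\|_p\lesssim\|\tau\|_p,\qquad\|\nabla w_t\|_p\lesssim\|\nabla\tau\|_p,\qquad
\|x\circ\phi_1\circ\phi_t^{-1}\|_q\lesssim\|x\|_q ,
\]
and~\eqref{eq:lp} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $|D\tau|=g\,du+\mu$ with $g=|\nabla\tau|\one_{\{|\nabla\tau|\le1\}}$, so that
$\|g\|^2+\mu(\R^d)=\Ec_1(\tau)$. Let $\lambda=1/(4\gamma_d)$, and let $F$ be the set
$\{|D\tau|^\star\le\lambda\}$ with the null set of~\eqref{eq:lusin} removed. By the
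Hardy--Littlewood theorem,
\[
|F^c|\le|\{(g\,du)^\star>\lambda/2\}|+|\{\mu^\star>\lambda/2\}|\lesssim\Ec_1(\tau).
\]
By~\eqref{eq:lusin}, $\tau$ is $\frac12$-Lipschitz on $F$. Kirszbraun's theorem extends
$\tau|_F$ to a $\frac12$-Lipschitz field $\tau'$ on $\R^d$. We have $|\nabla\tau'|\le\sqrt d/2$
almost everywhere, and $\nabla\tau'=\nabla\tau$ almost everywhere on $F$. Hence
\[
\|\nabla\tau'\|^2\le\sqrt d\int_F\min(|\nabla\tau|^2,|\nabla\tau|)\,du+\frac d4|F^c|
\lesssim\Ec_1(\tau).
\]
Let $\tau''$ be $\tau'$ followed by the projection onto the centered ball of radius $\sbar$.
Then $\Lip(\tau'')\le1/2$ and $\|\nabla\tau''\|\le\|\nabla\tau'\|$. Moreover,
\[
\sbar^{-2}\|\tau''\|^2\le\Ec_0(\tau)+|F^c|,\qquad|\{\tau''\ne\tau\}|\le\Ec_0(\tau)+|F^c| .
\]
The second inequality gives
$\|L_\tau x-L_{\tau''}x\|^2\le4(\Ec_0(\tau)+|F^c|)\sup|x|^2$, and in particular $L_\tau x\in L^2$.
Since $\Phi_n$ is non-expansive,
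\[
\|\Phi_n(L_\tau x)-\Phi_n(x)\|\le\|L_\tau x-L_{\tau''}x\|+\|\Phi_n(L_{\tau''}x)-\Phi_n(x)\| .
\]
Theorem~\ref{thm:lp} with $p=2$ bounds the last term, which proves~\eqref{eq:main}.
\end{proof}

\section{Proof of the Optimality Result (Theorem~\ref{thm:lower})}
\label{app:lower}

Let $\bar T=T_N\cdots T_1$, which averages over the total step $Y=U_0-U_N$ of the walk. The
following lemma is a pointwise version of the norm preservation argument of \citet{bm}.

\begin{appxlemma}[Comparison with linear averages]
\label{lem:sandwich}
Under~\eqref{eq:kernel}, every bounded $x\in L^2$ satisfies
$|\bar Tx|\le|\Phi_n(x)|\le(\bar T|x|^2)^{1/2}$ pointwise.
\end{appxlemma}

\begin{proof}
The upper bound follows from $|y_k|^2\le T_k|y_{k-1}|^2$. For any probability measure $\mu$,
expanding the squared norm and using~\eqref{eq:kernel}, and then Jensen's inequality on the
patch, gives
\[
\Big|\int y_k\,d\mu\Big|\ge\Big|\int P_kA_{k-1}y_{k-1}\,d\mu\Big|\ge\Big|\int T_ky_{k-1}\,d\mu\Big| .
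\]
We apply this for $k=N,\dots,1$, taking for $\mu$ the law of $U_k$ given $U_N=u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $t>0$ and a unit vector $z\in\Hc_0$. Let $Q=[0,L]^d$, and let $e_1$ be the first basis
vector of $\R^d$.

\medskip\noindent\textbf{Bound on $\omega_1$.}
Let $\theta$ be the odd $1$-periodic function with
$\theta(s)=\min\{ts,\ t(\frac12-s),\ \frac14\}$ on $[0,\frac12]$. We have $|\theta'|=t$ on a fraction
$\min(1,1/t)$ of each period, and $\theta'=0$ elsewhere. Let $f$ be the even $1$-periodic
function equal to $1$ on $[0,\frac14)$ and to $-1$ on $[\frac14,\frac12]$. It has mean zero. For
$s\in(0,\frac12)$, we have $f(s-\theta(s))=1$ exactly when $\theta(s)>s-\frac14$, that is, when
$s<\frac14+\frac t{4(1+t)}$. So the even periodic function $s\mapsto f(s-\theta(s))$ has mean
$t/(1+t)$. Define
\[
x_\epsilon(u)=f(u_1/\epsilon)\,\one_Q(u)\,z,\qquad
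\tau_\epsilon(u)=\theta(u_1/\epsilon)\min\{\epsilon,\dist(u,Q^c)\}\,e_1 .
\]
Then $|\tau_\epsilon|\le\epsilon/4$ and $|\nabla\tau_\epsilon|\le t+1/4$. On $Q$, outside a boundary
layer of width $\epsilon$, we have $L_{\tau_\epsilon}x_\epsilon(u)=f(s-\theta(s))z$ with
$s=u_1/\epsilon$. Outside $Q$, this signal vanishes.

As $\epsilon\to0$, it follows that $x_\epsilon\to0$ and
$L_{\tau_\epsilon}x_\epsilon\to\frac t{1+t}\one_Qz$ weakly in $L^2$. The operator $A_0$ is
Hilbert--Schmidt on scalar functions supported in $Q$, so
$\|\Phi_n(x_\epsilon)\|\le\|A_0x_\epsilon\|\to0$. By Lemma~\ref{lem:sandwich} and the weak lower
semicontinuity of the norm,
\begin{equation}
\label{eq:lowerosc}
\liminf_{\epsilon\to0}\|\Phi_n(L_{\tau_\epsilon}x_\epsilon)-\Phi_n(x_\epsilon)\|
\ge\frac t{1+t}\|\bar T\one_Q\| .
\end{equation}
The right-hand side of~\eqref{eq:omega} tends to $|Q|\min(1,1/t)\,\omega_1(t)$. Since
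$\|\bar T\one_Q\|^2/|Q|\to1$ as $L\to\infty$, we obtain
\[
\omega_1(t)\ge\frac{t^2\max(1,t)}{(1+t)^2}\ge\frac14\min(t^2,t).
\]

\noindent\textbf{Necessity of the exponents.}
Take $t=1/4$, so that $\Lip(\tau_\epsilon)\le1/2$. Then~\eqref{eq:lp} and~\eqref{eq:lowerosc}
give $\|\bar T\one_Q\|\le C|Q|^{1/p+1/q}$. Dilating the pooling scales, the patches and $Q$ by
$r$ multiplies the two sides by $r^{d/2}$ and $r^{d/p+d/q}$. As $r>0$ is arbitrary,
$1/p+1/q=1/2$.

\medskip\noindent\textbf{Bound on $\omega_0$.}
Let $b$ be the mean of the first coordinate of $Y$. By~\eqref{eq:patch}, the variance of this
coordinate is at most $\varsigma^2=(1+\kappa^2)\sbar^2$. Set $m=\lceil16\varsigma/t\rceil$ and
$\ell=mt$, and consider the stripes
\[
\Sigma=\{u:\lfloor u_1/\ell\rfloor\text{ is even}\},\qquad x=\one_{\Sigma\cap Q}\,z .
\]
Choose $r$, independent of $L$, such that $|Y|>r$ has probability at most $3/16$. Call $u$
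good if $\dist(u,Q^c)>r$ and $u_1+b\in[\ell/4,3\ell/4]+2\ell\mathbb Z$. As $L\to\infty$, the good
points have measure $(\frac14-o(1))|Q|$.

Let $u$ be good. By Chebyshev's inequality, with probability at least $15/16$ we have
$u+Y\in\Sigma$ and $u-\ell e_1+Y\notin\Sigma$. Lemma~\ref{lem:sandwich} then gives
$|\Phi_n(x)(u)|\ge3/4$ and $|\Phi_n(x)(u-\ell e_1)|\le1/4$. Since $\Phi_n$ commutes with
translations, the triangle inequality yields
\[
m\,\|\Phi_n(L_{te_1}x)-\Phi_n(x)\|\ge\|L_{\ell e_1}\Phi_n(x)-\Phi_n(x)\|
\ge\big(\tfrac14-o(1)\big)|Q|^{1/2}.
\]
The field $\tau(u)=\min\{t,(2t-\dist(u,Q))_+\}\,e_1$ is $1$-Lipschitz with compact support, and
$L_\tau x=L_{te_1}x$. For this field, the right-hand side of~\eqref{eq:omega} is
$\omega_0(t)|Q|+O(L^{d-1})$. Letting $L\to\infty$ gives $\omega_0(t)\ge1/(16m^2)$. The claim
follows from $m\le\max(1,32\varsigma/t)$.
\end{proof}

\end{document}
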